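# Learning and Pricing with Limited Inventory: A Short Proof of the Besbes–Zeevi Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller with finite inventory and an unknown demand function tests a grid of prices and then commits to one of them. Besbes and Zeevi (2009) proved that in a market of size $n$ this policy loses a fraction $O((\log n)^{1/2}n^{-1/4})$ of the full information revenue. We give a short, self-contained proof for the same policy, benchmark and class of demand functions. It rests on two elementary facts about the revenue rate capped by inventory: its shortfall controls the regret, and the policy's pricing rule nearly maximizes it. No tail bounds or estimates of the optimal price are needed, and one of the original hypotheses goes unused. The same facts remove a factor $(\log n)^{1/2}$ from both parametric upper bounds of that paper.

**Keywords:** Revenue management, pricing, learning, regret, inventory constraint.

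## 1 Introduction

A seller who knows the demand function, and ignores randomness, needs to compute only two prices. One maximizes the revenue rate, the other clears the inventory at the deadline, and the larger of the two is optimal (Gallego and van Ryzin 1994). Besbes and Zeevi (2009), henceforth BZ, showed that a seller who does not know the demand function can estimate both prices in a brief experiment, charge the larger estimate, and lose little. This is their main nonparametric theorem, Proposition 1. (We use the numbering of their December 2007 manuscript.)

Their proof follows the two estimates separately. It solves the deterministic problem, locates the clearing price with high probability, and examines five orderings of the true and estimated prices. It then treats two inventory regimes, each with its own tail estimate. How much of this does the theorem require?

The objective of this note is to show that it suffices to follow one number, the value at the chosen price of
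$$F(p)=p\min\{\lambda(p),\,x/T\}.$$
Here $\lambda$ is the demand function, $x$ the inventory and $T$ the horizon. The contributions are as follows.

i.) We prove the theorem in full, for arbitrary tuning parameters (Proposition 1). The key step is a deterministic inequality for the "larger of two prices" rule (Lemma 2). Probability enters only through one variance and one expected maximum. The Lipschitz condition on the inverse demand function is not used.

ii.) We give a short proof of the accompanying lower bound, under a nondegeneracy condition that is missing from the original statement and cannot be dropped (Proposition 2).

iii.) We deduce sharper forms of the two parametric upper bounds (Proposition 3).

**The remainder of the paper.** Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 state the results. Appendix A proves them from two lemmas, which are proved in Appendix B.

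## 2 Related Literature

**Learning before pricing.** The closest work is BZ, to whom the problem, the algorithms and the theorem are due. Theirs is the only earlier proof of this theorem that we know of, and we use none of their lemmas. Avramidis (2020) studies a related policy with an unknown arrival rate and purchase probability. As we recall it, that paper already has the rate $(\log n/n)^{1/4}$ noted after Proposition 1.

**Learning while pricing.** Adaptive policies attain better rates through longer arguments. Wang, Deng and Ye (2014) obtain regret $O((\log n)^{4.5}n^{-1/2})$ by shrinking a price interval, assuming a twice differentiable and strongly concave revenue function. Babaioff et al. (2015) treat a discrete-time model with an upper confidence bound policy, using several high-probability events and a charging argument. Neither result covers the policy considered here. Chen, Wang and Wang (2022) survey the area.

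**Sources of the tools.** The function $F$ is the fixed-price revenue proxy of Babaioff et al. (2015, Claim 3.2 of the arXiv version), who also note that its exact maximizer is the larger of the two prices. Lemma 1 adapts their idea of distinguishing runs that sell out from runs that do not. Jensen's inequality for the deterministic problem, and the use of a second moment to control demand fluctuations, go back to Gallego and van Ryzin (1994). Rounding prices down to a grid is standard (Kleinberg and Leighton 2003), as is our way of bounding an expected maximum (Boucheron, Lugosi and Massart 2013, §2.5). What we add is Lemma 2, which brings these tools to bear on a policy that never computes $F$.

## 3 Problem Formulation

**Model primitives.** Prices are chosen from $I=[\underline p,\overline p]$, where $0<\underline p<\overline p$, or set to a value $p_\infty$ at which there is no demand. The demand function $\lambda:I\to[0,\infty)$ is *regular*: it is decreasing with inverse $\gamma$, and $r(l)=l\gamma(l)$ is concave.

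Fix $x,T>0$ and put $\rho=x/T$. In the market of size $n$, the inventory is $nx$ and requests form a Poisson process on $[0,T]$ with controlled intensity $n\lambda(p(t))$. An admissible policy $\pi$ sets $p(t)$ from past observations and sells at most $\lfloor nx\rfloor$ units. Its expected revenue is $J_n^\pi$.

**The benchmark and the regret.** The deterministic relaxation is
$$J^D=\sup\Big\{\int_0^T p(t)\lambda(p(t))\,dt:\ \int_0^T\lambda(p(t))\,dt\le x,\ \ p(t)\in I\cup\{p_\infty\}\Big\},$$
where both integrands vanish at $p_\infty$. The regret is
$$\mathcal R_n^\pi(\lambda)=1-\frac{J_n^\pi}{nJ^D}.$$
It is at most $1$ because revenue is nonnegative.

## 4 Main Results: The Nonparametric Case

### 4.1 The pricing algorithm

The following is Algorithm 1 of BZ, with demand divided by $n$. Ties may be broken by any rule. Here and in Section 5, the price switches to $p_\infty$ once $\lfloor nx\rfloor$ units have been sold.

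**Algorithm 1:** $\pi(\tau,\kappa)$, for $\tau\in(0,T]$ and an integer $\kappa\ge1$.

**Step 1. Initialization:** Put $h=(\overline p-\underline p)/\kappa$ and $p_i=\underline p+(i-1)h$ for $i=1,\dots,\kappa$.

**Step 2. Learning:** Post each $p_i$ in turn for time $\tau/\kappa$. Let $\hat d_i$ be the number of requests at $p_i$ divided by $n\tau/\kappa$.

**Step 3. Optimization:** Let $\hat p^u$ be a grid price maximizing $p_i\hat d_i$, and $\hat p^c$ one minimizing $|\hat d_i-\rho|$.

**Step 4. Pricing:** Post $\hat p=\max\{\hat p^u,\hat p^c\}$ for the rest of the season.

**Intuition.** A value $F(p)$ near the maximum $F^*$ guarantees two things. The price earns at least about $F^*$ per unit of time, and at least about $F^*/\rho$ per item. The season ends when either time or inventory is exhausted, so in both cases the revenue is at least about $nTF^*$. It therefore does not matter whether $\hat p$ is near the optimal price, or how likely the inventory is to run out.

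### 4.2 The class of demand functions

Given positive constants $M$, $m$ and $\underline K\le\overline K$, let $\mathcal L$ be the class of regular demand functions satisfying the following.

**Assumption 1** For all $p,p'\in I$:

(i.) $\lambda(p)\le M$.

(ii.) $\underline K|p-p'|\le|\lambda(p)-\lambda(p')|\le\overline K|p-p'|$.

(iii.) $\max_{q\in I}q\lambda(q)\ge m$.

### 4.3 Performance analysis

**Proposition 1** *There is a constant $C$, depending only on $M,\overline K,m,\underline p,\overline p,x,T$, such that for all $n\ge1$, $\tau\in(0,T]$ and $\kappa\ge1$,*
$$\sup_{\lambda\in\mathcal L}\mathcal R_n^{\pi(\tau,\kappa)}(\lambda)\le C\left(\tau+\frac1\kappa+\sqrt{\frac{\kappa\log(2\kappa)}{n\tau}}\right).\tag{1}$$
*In particular, if $\tau_n\asymp n^{-1/4}$ and $\kappa_n\asymp n^{1/4}$, then for some $C'$ and all $n\ge2$,*
$$\sup_{\lambda\in\mathcal L}\mathcal R_n^{\pi(\tau_n,\kappa_n)}(\lambda)\le\frac{C'(\log n)^{1/2}}{n^{1/4}},\tag{2}$$
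*so these policies are asymptotically optimal.*

Inequality (2) is BZ's Proposition 1. They write $n\ge1$, but the right side vanishes at $n=1$, so that value must be excluded. The constants do not depend on $\underline K$. Taking $\tau_n\asymp1/\kappa_n\asymp(\log n/n)^{1/4}$ in (1) gives the slightly better rate $(\log n/n)^{1/4}$.

For the lower bound, put $\lambda_0(p)=\rho+\overline K(\overline p-p)$ and $m_0=\max_{p\in I}p\lambda_0(p)$.

**Proposition 2** *If $M\ge\lambda_0(\underline p)$ and $m\le m_0$, then $\lambda_0\in\mathcal L$, and there is $C''>0$ such that $\mathcal R_n^\pi(\lambda_0)\ge C''n^{-1/2}$ for all $n\ge1$ and all admissible $\pi$. If $m>m_0$, then the fixed price $\overline p$ has regret $O(1/n)$ uniformly over $\mathcal L$.*

BZ's Proposition 2 has a stronger condition on $M$ but no condition on $m$. The class $\mathcal L$ is nonempty for large $M$, so the second assertion shows that $m\le m_0$ is needed.

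## 5 Main Results: The Parametric Case

### 5.1 The parametric class and the algorithms

Let $\{\lambda(\cdot;\theta):\theta\in\Theta\}\subset\mathcal L$, with $\Theta\subset\mathbb R^k$ compact and convex. All norms are maximum norms. We need only the following part of BZ's assumptions.

**Assumption 2**

(i.) There are test prices $p_1,\dots,p_k$ such that, for every $d\in[0,\infty)^k$, the equations $\lambda(p_i;\theta)=d_i$ have a unique solution $g(d)\in\mathbb R^k$. The map $g$ is $\alpha$-Lipschitz.

(ii.) $|\lambda(p;\theta)-\lambda(p;\theta')|\le\overline K_2\|\theta-\theta'\|$ for $p\in I$ and $\theta,\theta'\in\Theta$.

Given empirical rates $\hat d$ at the test prices, let $\hat\theta$ be a point of $\Theta$ nearest to $g(\hat d)$. (BZ treat the estimate as an element of $\Theta$, and the projection makes this explicit.) The *plug-in price* is the larger of a maximizer of $p\lambda(p;\hat\theta)$ and a minimizer of $|\lambda(p;\hat\theta)-\rho|$ over $I$.

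**Algorithm 2** posts each test price for time $\tau/k$ and then posts the plug-in price.

**Algorithm 3** applies when $k=1$ and (i.) holds at every test price in $I$ with a common $\alpha$. It has $\ell=\lceil\log_2\log n\rceil$ stages, of lengths
$$\Delta_j=\beta\,n^{\nu(2-2^{1-j})-1},\qquad \nu=\frac{2^{\ell-1}}{2^\ell-1},$$
where $\beta$ makes the lengths sum to $T$. The first stage posts any price in $I$. Each later stage posts the plug-in price computed from the stage before it.

### 5.2 Performance analysis

**Proposition 3** *Uniformly over $\Theta$, Algorithm 2 with $\tau_n\asymp n^{-1/3}$ has regret $O(n^{-1/3})$, and Algorithm 3 has regret $O(n^{-1/2}\log\log n)$.*

Each bound is smaller by a factor $(\log n)^{1/2}$ than its counterpart in BZ's Propositions 3 and 5.

## A Proofs of Main Results

**Preliminaries and notation.** Fix $\lambda\in\mathcal L$ and put $R(p)=p\lambda(p)$. We use three expressions for the same function:
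$$F(p)=p\min\{\lambda(p),\rho\}=\min\{R(p),\rho p\}=R(p)-p(\lambda(p)-\rho)^+.\tag{A-1}$$
Let $F^*=\max_IF$, and call $G(p)=F^*-F(p)\in[0,\overline pM]$ the *gap* at $p$. Put $B=1+M/\rho$.

**Fact 1.** $J^D=TF^*\ge Tm/B$.

To see this, take a feasible path whose price lies in $I$ for a total time $S>0$. Its average demand rate over that time belongs to the interval $\lambda(I)$, so it equals $\lambda(q)$ for some $q\in I$. By Jensen's inequality for $r$, the path earns at most $qS\lambda(q)\le q\min\{T\lambda(q),x\}=TF(q)$. Conversely, posting $q$ until time or inventory runs out earns $TF(q)$. Finally, $\min\{\lambda,\rho\}\ge\lambda/B$ gives $F^*\ge m/B$.

A *staged policy* divides $[0,T]$ into finitely many intervals of deterministic lengths $\Delta_j$. In interval $j$, while inventory lasts, it posts a price $q_j\in I$ computed from the earlier requests. All three algorithms are of this kind.

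We define all prices and estimates by running the policy to time $T$ with the switch to $p_\infty$ disabled. The actual revenue is that of the first $\lfloor nx\rfloor$ requests in this run, or of all of them if there are fewer.

**Lemma 1** *Every staged policy satisfies*
$$\mathcal R_n^\pi(\lambda)\le\frac{B}{mT}\Big(B\sum_j\Delta_j\,\mathbb E[G(q_j)]+\overline p\sqrt{MT/n}+\overline p/n\Big).$$

**Lemma 2** *Let $u,c\in I$ and $a,b\ge0$ satisfy, for all $q\in I$,*
$$R(u)\ge R(q)-a\qquad\text{and}\qquad|\lambda(c)-\rho|\le|\lambda(q)-\rho|+b.$$
*Then $G(\max\{u,c\})\le a+\overline pb$.*

### A.1 Proofs of the results in Section 4

**Proof of Proposition 1.** Put
$$\xi=\max_i|\hat d_i-\lambda(p_i)|,\qquad s=n\tau/\kappa,\qquad \delta=\sqrt{\log(2\kappa)/s}.$$
The regret is at most $1$, so in proving (1) we may assume $\delta\le1$.

**Step 1.** We bound the gap at $\hat p$. Given $q\in I$, choose a grid price $p_i\in[q-h,q]$. The definitions of $\hat p^u$ and $\hat p^c$, together with $\lambda(q)\le\lambda(p_i)\le\lambda(q)+\overline Kh$, give
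$$R(\hat p^u)\ge R(p_i)-2\overline p\xi\ge R(q)-Mh-2\overline p\xi,$$
$$|\lambda(\hat p^c)-\rho|\le|\lambda(p_i)-\rho|+2\xi\le|\lambda(q)-\rho|+\overline Kh+2\xi.$$
By Lemma 2, $G(\hat p)\le(M+\overline p\overline K)h+4\overline p\xi$.

**Step 2.** We bound $\mathbb E\xi$. The variable $s\hat d_i$ is Poisson with mean $s\lambda(p_i)$, and $e^y-1-y\le y^2$ for $|y|\le1$. Hence, for $y=\pm\delta$,
$$\mathbb E\,e^{ys(\hat d_i-\lambda(p_i))}=e^{s\lambda(p_i)(e^y-1-y)}\le e^{Ms\delta^2}.$$
Applying Jensen's inequality and summing over $i$ and both signs, we get
$$e^{\delta s\mathbb E\xi}\le\mathbb E\,e^{\delta s\xi}\le2\kappa\,e^{Ms\delta^2}=e^{(M+1)s\delta^2}.$$
Thus $\mathbb E\xi\le(M+1)\delta$.

**Step 3.** The learning stages have total length $\tau$, so
$$\sum_j\Delta_j\,\mathbb E[G(q_j)]\le\overline pM\tau+T\big[(M+\overline p\overline K)h+4\overline p(M+1)\delta\big].$$
Since $n^{-1}\le n^{-1/2}\le\delta\sqrt{T/\log2}$, Lemma 1 yields (1). Substituting $\tau_n$ and $\kappa_n$ yields (2). ∎

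**Proof of Proposition 2.** The linear function $\lambda_0$ is regular, and the hypotheses of the first assertion put it in $\mathcal L$. Since $\lambda_0\ge\rho$, Fact 1 gives $J^D=x\overline p$.

Generate demand from two streams. *Base* customers arrive at rate $n\rho$ and buy at any price in $I$. *Extra* customers arrive and buy at rate $n\overline K(\overline p-p(t))$ whenever $p(t)\in I$. Let $Y$ count all base customers, served or not, so that $Y$ is Poisson with mean $nx$. Let $X$ count the extra customers, and let $L\ge0$ be the unsold inventory. Sales are at most $X+Y$, so $L+X\ge(nx-Y)^+$.

Revenue falls short of $nx\overline p$ by $\overline pL$ plus the total discount from $\overline p$ on the units sold. The expected discount given to base customers is
$$n\rho\,\mathbb E\int_0^T(\overline p-p(t))\mathbf 1\{p(t)\in I\}\,dt=(\rho/\overline K)\,\mathbb EX.$$
Therefore
$$nJ^D-J_n^\pi\ge\min\{\overline p,\rho/\overline K\}\;\mathbb E(nx-Y)^+.$$
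The quantity $(nx)^{-1/2}\mathbb E(nx-Y)^+$ is positive for each $n$. It is also at least $\mathbb P(Y\le nx-\sqrt{nx})$, which has a positive limit by the central limit theorem. Its infimum over $n$ is thus positive, which proves the first assertion.

Now let $m>m_0$ and $\lambda\in\mathcal L$. The Lipschitz condition gives $\lambda(p)\le\lambda_0(p)+\lambda(\overline p)-\rho$, so $m\le m_0+\overline p(\lambda(\overline p)-\rho)^+$. Hence $\lambda(\overline p)\ge\rho+(m-m_0)/\overline p$. By Chebyshev's inequality, the fixed price $\overline p$ sells $\lfloor nx\rfloor$ units with probability $1-O(1/n)$, uniformly over $\mathcal L$. Since $J^D=x\overline p$, its regret is $O(1/n)$. ∎

### A.2 Proof of the result in Section 5

**Proof of Proposition 3.** Suppose each test price is held for time $\Delta$, and put $\xi=\max_i|\hat d_i-\lambda(p_i;\theta)|$. Summing variances gives $\mathbb E\xi^2\le kM/(n\Delta)$.

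Projection onto $\Theta$ at most doubles the distance to $\theta$. So $\lambda(\cdot;\hat\theta)$ is uniformly within $\varepsilon=2\alpha\overline K_2\xi$ of $\lambda(\cdot;\theta)$. Lemma 2, with $a=2\overline p\varepsilon$ and $b=2\varepsilon$, shows that the plug-in price $\hat p$ satisfies
$$\mathbb E[G(\hat p)]\le8\overline p\alpha\overline K_2\sqrt{kM/(n\Delta)}.\tag{A-2}$$

For Algorithm 2, Lemma 1 now bounds the regret by $O(\tau_n+(n\tau_n)^{-1/2})=O(n^{-1/3})$.

For Algorithm 3, let $n\ge3$ and apply (A-2) to each stage, conditionally on the price of the preceding stage. We have $\beta=\Delta_\ell\le T$ and
$$\Delta_1=\beta n^{\nu-1},\qquad\Delta_j(n\Delta_{j-1})^{-1/2}=\beta^{1/2}n^{\nu-1}\quad(j\ge2).$$
Also $\nu-\tfrac12\le2^{-\ell}\le1/\log n$, so $n^{\nu-1}\le e\,n^{-1/2}$. Each of the $\ell$ stages therefore contributes $O(n^{-1/2})$ to the sum in Lemma 1. ∎

## B Proofs of Auxiliary Results

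**Proof of Lemma 1.** Let $Z_j$ be the number of requests in stage $j$. Given the past, it is Poisson with mean $n\Delta_j\lambda(q_j)$. The summands of
$$W=\sum_jq_j\big(Z_j-n\Delta_j\lambda(q_j)\big)$$
are thus centered and uncorrelated, so $\mathbb E|W|\le(\mathbb EW^2)^{1/2}\le\overline p\sqrt{nMT}$.

Let $V$ be the actual revenue. If $\sum_jZ_j\le nx$, every request is served, and $R\ge F$ gives
$$V=n\sum_j\Delta_jR(q_j)+W\ \ge\ nTF^*-n\sum_j\Delta_jG(q_j)-|W|.$$
Otherwise $\lfloor nx\rfloor$ units are sold. At most $Z_j$ of them are sold in stage $j$, each at price $q_j\ge F(q_j)/\rho=(F^*-G(q_j))/\rho$. Since $F^*/\rho\le\overline p$,
$$V\ \ge\ (nx-1)\frac{F^*}{\rho}-\frac1\rho\sum_jZ_jG(q_j)\ \ge\ nTF^*-\overline p-\frac1\rho\sum_jZ_jG(q_j).$$
All the subtracted terms are nonnegative, so on every sample path
$$nTF^*-V\le\sum_j\big(n\Delta_j+Z_j/\rho\big)G(q_j)+|W|+\overline p.$$
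Take expectations, using $\mathbb E[Z_j\mid q_j]\le nM\Delta_j$, and divide by $nJ^D=nTF^*\ge nTm/B$. ∎

**Proof of Lemma 2.** Let $l$ be the point of the interval $\lambda(I)$ nearest to $\rho$. It lies between $\rho$ and $\lambda(q)$ for every $q\in I$. In particular, $|\lambda(c)-l|=|\lambda(c)-\rho|-|l-\rho|\le b$. Hence, for every $q\in I$,
$$\min\{\lambda(q),\rho\}-b\ \le\ \lambda(c)\ \le\ \max\{\lambda(q),\rho\}+b.\tag{B-1}$$
Put $p=\max\{u,c\}$ and let $q$ maximize $F$. We use each expression in (A-1) once.

i.) If $q\le p=c$, the left side of (B-1) gives $F(p)\ge q\min\{\lambda(c),\rho\}\ge F(q)-\overline pb$.

ii.) If $q\le p=u$, then $F(p)\ge\min\{R(q)-a,\rho q\}\ge F(q)-a$.

iii.) If $q>p$, then $\lambda(p)$ lies between $\lambda(q)$ and $\lambda(u)$. Concavity of $r$ gives $R(p)\ge\min\{R(u),R(q)\}\ge R(q)-a$. Since $\lambda(p)\le\lambda(c)$, the right side of (B-1) gives $(\lambda(p)-\rho)^+\le(\lambda(q)-\rho)^++b$. Hence
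$$F(p)\ge R(q)-a-q\big[(\lambda(q)-\rho)^++b\big]\ge F(q)-a-\overline pb.\qquad∎$$
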